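# The minimax rate of outcome weighted learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome weighted learning (OWL) estimates an individualized treatment rule by solving a classification problem in which each patient is weighted by the observed reward. We determine the best learning rate attainable by any algorithm of this kind, batch or online, whatever its loss function, hypothesis space and optimizer. Suppose that the treatment contrast has Hölder smoothness $s>1$ in dimension $n\ge2$, the Tsybakov exponent is $\tau\in(0,1]$, and the covariate density is bounded below. With $T$ patients, the best excess value has exact order $T^{-s(1+\tau)/(2s+n+(s\tau-1)_+)}$, with $T$ replaced by $T/\log T$ when $s\tau=1$. Consequently, outcome weighting can be minimax optimal if and only if $s\tau<1$. For $\tau=1$ it never beats $T^{-2/3}$, whereas the optimal rate approaches $T^{-1}$ as $s$ grows. For regular decision boundaries we also find the exact rate when the main effect and the covariate density are smooth. When covariates are recorded on a fine grid, the gap persists for batch procedures even if rewards are bounded away from zero.

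*MR Subject Classification:* 68Q32, 62C20, 62G08.

*Keywords:* outcome weighted learning, individualized treatment rules, minimax lower bounds, online learning, non-identical distributions.

## §1 Introduction

An individualized treatment rule (ITR) assigns a treatment to each patient on the basis of prognostic variables, and is judged by the expected reward it produces [11]. Zhao et al. [20] observed that the best rule solves a classification problem whose label is the treatment received and whose weight is the reward. The resulting method, outcome weighted learning (OWL), needs no model for the reward. It has been developed for residual weights [21], general losses and kernels [15], neural networks [16] and streaming data [18]. Yang, Fan and Xiang [19] analysed a regularized online version (ROOWL) with varying Gaussian kernels under non-identical sampling, and compared the rates obtained from several losses.

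These rates are upper bounds for particular algorithms. They do not say how fast OWL can learn when the loss, the hypothesis space and the optimizer are all chosen as well as possible. Nor do they say whether the passage to weighted classification costs anything. We answer both questions in the setting for which OWL is intended, where the treatment contrast is smooth and the main effect is left unmodelled.

There are three main results. First, we find the exact minimax rate over all outcome weighted procedures (Theorem 1). It equals the unrestricted minimax rate when $s\tau<1$, loses a logarithmic factor when $s\tau=1$, and loses a power of $T$ when $s\tau>1$. Second, for regular decision boundaries we find the exact rate when the covariate density and the main effect have smoothness $\nu$ (Theorem 2). The loss disappears only at $\nu=s-1$. Third, these lower bounds use patients with zero reward, but we show that tied covariates produce the same obstruction for batch procedures with rewards in $[1/2,1]$ (Theorem 3).

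The closest earlier work compares plug-in rules with empirical risk minimization. Audibert and Tsybakov [1] obtained the plug-in rate $T^{-s(1+\tau)/(2s+n)}$ in classification. For risk minimization over a net they proved the rate $T^{-s(1+\tau)/(2s+n+s\tau)}$, without a lower bound on the density. Our upper bound improves the latter rate when the density is bounded below. Hu, Kallus and Mao [8] showed that plug-in rules can beat the minimax rate of the larger model in which only the class of rules is specified; see [9] for that model in treatment choice. Our lower bounds hold inside the smooth model, for procedures that are allowed to know it. At $\tau=1$ our exponent coincides with that of smooth boundary estimation [10], where the regression function need not be smooth.

The upper bound in Theorem 2 localizes the smoothed maximum score method of Horowitz [6], which has been used for parametric thresholds in [3,5]. The proofs also borrow a stopping-time decomposition in the style of [4], tree coding [2,12], Assouad's method [13], and moment matching with Poissonization [17].

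Section 2 defines outcome weighted procedures. Section 3 gives the assumptions and the rates, Section 4 contains the proofs, and Section 5 discusses what remains open.

## §2 Methodology

We follow the setting of [19], with covariates $X\in\mathcal X=[0,1]^n$, treatment $A\in\{\pm1\}$ and reward $R\in[0,1]$. Treatment is independent of $X$, and $\varrho_a=P(A=a)\in(0,1)$ is known. Put
$$\mu_a(x)=\mathbb E[R\mid X=x,A=a],\qquad f^*=\mu_1-\mu_{-1},\qquad m=(\mu_1+\mu_{-1})/2 .$$
We call $f^*$ the contrast and $m$ the main effect. The optimal rule is $\mathcal D^*=\operatorname{sign}f^*$, where $\operatorname{sign}0=1$. If $P_{\mathcal X}$ is the covariate distribution of the target population, the excess value of a rule $\mathcal D$ is
$$\Delta(\mathcal D)=\mathcal V(\mathcal D^*)-\mathcal V(\mathcal D)=\int_{\mathcal X}|f^*|\,I(\mathcal D\ne\mathcal D^*)\,dP_{\mathcal X}.$$

The observations $(x_t,a_t,r_t)$, $t\le T$, are independent and share the conditional law of $(A,R)$ given $X$. Their marginals $P^{(t)}_{\mathcal X}$ may differ, and we write $\bar P=T^{-1}\sum_tP^{(t)}_{\mathcal X}$. A *trial* is a specification of all these distributions.

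Batch OWL minimizes
$$\frac1T\sum_{t=1}^T\frac{r_t}{\varrho_{a_t}}\phi(a_tf(x_t))+\operatorname{pen}(f)\tag{1}$$
over a hypothesis space. The ROOWL algorithm of [19] uses Gaussian kernels $K_\sigma(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$. It starts from $f_1=0$, iterates
$$f_{t+1}=(1-\eta_t\lambda_t)f_t-\eta_t\frac{r_t}{\varrho_{a_t}}\phi'_-(a_tf_t(x_t))\,a_tK_{\sigma_t}(x_t,\cdot),\tag{2}$$
and returns $\operatorname{sign}f_{T+1}$. In both algorithms, patient $t$ enters only through the weighted point mass $r_t\delta_{(x_t,a_t)}$.

**Definition 1.** *A procedure is **outcome weighted** if its output is a measurable, possibly randomized, function of the sequence of measures $(r_t\delta_{(x_t,a_t)})_{t\le T}$. It is **batch outcome weighted** if it depends only on their sum. It may use $T$, $\varrho_{\pm1}$ and all constants in the assumptions below.*

The definition includes (1) with any loss, convex or not, any hypothesis space and any penalty. It includes (2), gradient methods for (1) with any number of passes, and tuning by held-out weighted risk.

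To see why information can be lost, consider binary rewards and an i.i.d. sample with covariate density $p$. An outcome weighted procedure then sees only the responders, as in a case-only analysis [14]. The law of its input depends only on the products $p\mu_{\pm1}$. Replacing $(p,\mu_a)$ by $(p/u,u\mu_a)$ for a positive function $u$ changes neither this law nor the optimal rule, but it does change the smoothness of the contrast. We shall use this freedom to hide a smooth perturbation of $f^*$ everywhere except in a very thin layer around the decision boundary.

## §3 Main results

### 3.1 Assumptions

Throughout, $n\ge2$, $s>1$ and $0<\tau\le1$. Put $k=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Other Hölder norms are defined in the same way. Lebesgue measure is written $|E|$.

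The constant $B$ below is fixed and sufficiently large, and all rates are stated for sufficiently large $T$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed parameters.

**Assumption 1.** $\|f^*\|_{C^s}\le B$.

**Assumption 2.** $P_{\mathcal X}(|f^*|\le w)\le Bw^\tau$ *for all $w>0$.*

**Assumption 3.** *For all Borel sets $E\subset\mathcal X$,*
$$P_{\mathcal X}(E)\ge|E|/B,\qquad P_{\mathcal X}(E)/B\le\bar P(E)\le BP_{\mathcal X}(E).$$

Assumption 2 is the Tsybakov condition in the form used in [19]. Exponents $\tau>1$ are impossible here if the contrast changes sign [1, Proposition 3.4]. The value $\tau=1$ is the regular case: it holds when the density is bounded and $\nabla f^*$ does not vanish on $\{f^*=0\}$. Assumption 3 does not require the individual marginals to converge.

The last assumption is used only in Theorem 2. Write $x=(x',x_n)$.

**Assumption 4.** *We have $\partial_nf^*\ge1/B$ on $\mathcal X$, and $f^*(x',\gamma(x'))=0$ for a function $\gamma:[0,1]^{n-1}\to[1/4,3/4]$. Moreover, $\bar P$ has a density $\bar p$, and $\|\bar p\|_{C^\nu}\le B$, $\|m\|_{C^\nu}\le B$.*

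### 3.2 Learning rates

Let $\mathcal P$ be the class of trials satisfying Assumptions 1–3, and let $\inf_{\rm OW}$ denote the infimum over outcome weighted procedures. Define
$$\Psi_T=\begin{cases}T^{-\frac{s(1+\tau)}{2s+n}},&s\tau<1,\\[3pt](T/\log T)^{-\frac{s(1+\tau)}{2s+n}},&s\tau=1,\\[3pt]T^{-\frac{s(1+\tau)}{2s+n+s\tau-1}},&s\tau>1.\end{cases}$$

**Theorem 1.** *We have*
$$\inf_{\rm OW}\ \sup_{\mathcal P}\ \mathbb E\,\Delta(\hat{\mathcal D})\asymp\Psi_T .$$
*The upper bound is attained by minimizing the weighted misclassification error over a finite set of rules. The lower bound already holds for i.i.d. samples from the target population with $R\in\{0,1\}$.*

The benchmark is the rate of Audibert and Tsybakov [1]. We include a proof because our class differs slightly from theirs.

**Proposition 1.** *With the infimum taken over all procedures,*
$$\inf\ \sup_{\mathcal P}\ \mathbb E\,\Delta(\hat{\mathcal D})\asymp T^{-\frac{s(1+\tau)}{2s+n}}.$$

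Comparing the two rates gives the threshold.

**Corollary 1.** *Some outcome weighted procedure is minimax rate optimal on $\mathcal P$ if and only if $s\tau<1$.*

**Remark 1.** When $s\tau>1$, outcome weighting multiplies the number of patients needed for excess value $w$ by a factor of order $w^{-(s\tau-1)/(s(1+\tau))}$, in every dimension $n\ge2$. For $\tau=1$ the two rates are $T^{-2s/(3s+n-1)}$ and $T^{-2s/(2s+n)}$. Remark 3 below extends the lower bound to residual weights formed with the true main effect.

The paper [19] assumes strictly positive rewards. For its algorithm this makes no difference.

**Corollary 2.** *Let $\phi$ be convex and differentiable at $0$, with $\phi'(0)<0$. Let $\eta_t,\sigma_t>0$ and $\lambda_t\ge0$ be arbitrary deterministic sequences, possibly depending on $T$, with $\eta_t\lambda_t<1$. Then some i.i.d. trial in $\mathcal P$ with $0<R\le1$ gives $\mathbb E\,\Delta(\operatorname{sign}f_{T+1})\ge c\Psi_T$ for algorithm (2). The constant $c$ does not depend on $\phi$ or on the sequences.*

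We next determine how much additional smoothness removes the loss.

**Theorem 2.** *Let $0<\nu\le s-1$, and let $\mathcal P_\nu$ be the class of trials satisfying Assumptions 1–4 with $\tau=1$. Then*
$$\inf_{\rm OW}\ \sup_{\mathcal P_\nu}\ \mathbb E\,\Delta(\hat{\mathcal D})\asymp T^{-\frac{2s}{2s+n-1+s/(1+\nu)}} .$$
*This is slower than the rate $T^{-2s/(2s+n)}$ of Proposition 1 whenever $\nu<s-1$.*

**Remark 2.** Take $\nu=\zeta\le\min\{1,s-1\}$. The trials in the lower bound are then i.i.d., and their conditional distributions are $\zeta$-Hölder in $x$, as required by Assumptions 1 and 2 of [19]. The exponent stays below $4/5$ however smooth the contrast is.

Finally we consider rewards that are bounded away from zero. Fix $\frac1{2s+n}<\vartheta<\frac1n$, and let $\Gamma$ be the set of centres of the dyadic cubes of side $\delta\asymp T^{-\vartheta}$. This grid is finer than the bandwidth $T^{-1/(2s+n)}$ of the optimal rule.

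**Theorem 3.** *Consider the trials with $R\in[1/2,1]$ and uniform $P_{\mathcal X}$ that satisfy Assumptions 1 and 2 with $\tau=1$, and in which every $P^{(t)}_{\mathcal X}$ is supported on $\Gamma$ and gives each point of $\Gamma$ a mass in $[\delta^n/2,2\delta^n]$. Over these trials, every batch outcome weighted procedure satisfies*
$$\sup\mathbb E\,\Delta(\hat{\mathcal D})\ge cT^{-\frac{2s}{3s+n-1}},$$
*whereas some unrestricted procedure satisfies $\sup\mathbb E\,\Delta(\hat{\mathcal D})\le CT^{-\frac{2s}{2s+n}}$.*

Table 1 lists the exponents $\theta$ in rates of the form $T^{-\theta}$. In its first row, $s$ is the smoothness of the surrogate target $f^*/(2m)$, which involves the main effect.

**Table 1.** Exponents for the excess value.

| Procedure | Exponent | Type of result |
|---|---|---|
| ROOWL, least squares loss [19] | $\frac{1+\tau}{2+\tau}\cdot\frac{4s}{22s+11n}$ | upper bound |
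| Risk minimization over a net, in classification [1] | $\frac{s(1+\tau)}{2s+n+s\tau}$ | upper bound |
| Best outcome weighted procedure (Theorem 1) | $\frac{s(1+\tau)}{2s+n+(s\tau-1)_+}$ | exact, with a logarithm at $s\tau=1$ |
| The same under Assumption 4 (Theorem 2) | $\frac{2s}{2s+n-1+s/(1+\nu)}$ | exact |
| Best procedure ([1], Proposition 1) | $\frac{s(1+\tau)}{2s+n}$ | exact |

## §4 Proofs of main results

### 4.1 Preliminary lemmas

Let $\Pi$ be the space of polynomials of degree at most $k$. Dyadic cubes are taken half-open where necessary, so that those of a given side partition $\mathcal X$. For such a cube $Q$, with side $h_Q$ and centre $c_Q$, let $\mathcal L_Q$ be the set of integer combinations of the polynomials $h_Q^s((x-c_Q)/h_Q)^\alpha$, $|\alpha|\le k$.

If $\|f\|_{C^s}\le B$, its Taylor polynomial $p\in\Pi$ at $c_Q$ satisfies
$$|f-p|+h_Q|\nabla f-\nabla p|\le Ch_Q^s\quad\text{on }Q.\tag{3}$$
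Rounding the coefficients gives $p_Q\in\mathcal L_Q$ with $|f-p_Q|\le C_0h_Q^s$ on $Q$. By equivalence of norms on $\Pi$, for every $p_0\in\Pi$ and $H>0$,
$$\#\{p\in\mathcal L_Q:\ \sup\nolimits_Q|p-p_0|\le Hh_Q^s\}\le C(1+H)^{\dim\Pi}.\tag{4}$$

From now on $h$ denotes a number of the form $2^{-j}$. Both halves of Theorem 1 are governed by
$$N(h)=\begin{cases}h^{s\tau-n},&s\tau<1,\\h^{1-n}\log(e/h),&s\tau=1,\\h^{1-n},&s\tau>1.\end{cases}$$
We show that $N(h)$ bounds the number of cubes on which the sign of the contrast is in doubt. No regularity of the zero set is assumed. The main step is one-dimensional.

**Lemma 1.** *If $\|g\|_{C^s[0,1]}\le B$ and $0<\rho\le1$, then*
$$\big|\{|g|<\rho|g'|\}\big|\le C\rho\int_0^1(|g|+\rho^s)^{-1/s}\,dy .$$

*Proof.* Put $K=2^{k+1}B$. Bisect $[0,1]$ repeatedly, stopping at an interval $I$ if $|I|\le\rho$ or $\sup_I|g|\ge K|I|^s$. If a terminal interval $I$ has a parent, then $|g|+\rho^s\le(K+1)(2|I|)^s$ on $I$. Hence $\int_I(|g|+\rho^s)^{-1/s}\ge c$, and this also holds if $I=[0,1]$. The number of terminal intervals is therefore at most a constant times the integral in the statement. It remains to show that each meets $E=\{|g|<\rho|g'|\}$ in measure at most $C\rho$.

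This is clear if $|I|\le\rho$. Otherwise put $M_j=|I|^j\sup_I|g^{(j)}|$ for $j\le k$, and $M_{k+1}=B|I|^s$. The oscillation of $|I|^jg^{(j)}$ on $I$ is at most $M_{j+1}$. Since $M_{k+1}\le2^{-k-1}M_0$, there is a first index $j\le k$ with $M_{j+1}\le M_j/2$. Then $M_j>0$ and
$$M_j/2\le|I|^j|g^{(j)}|\le M_j\quad\text{on }I .$$
If $j=0$, then $\rho|g'|\le M_1\le|g|$ on $I$, so $E\cap I$ is empty.

Let $j\ge1$. Let $Z$ consist of the endpoints of $I$ and the zeros of $g,\dots,g^{(j-1)}$ in $I$. Rolle's theorem gives $\#Z\le2+k^2$. For $y\in I\setminus Z$ put $d(y)=\operatorname{dist}(y,Z)$. We prove by downward induction on $i$ that
$$|g^{(i)}(y')|\ge c|g^{(i)}(y)|\quad\text{whenever }|y'-y|\le d(y)/2 .$$
This holds for $i=j$. Suppose that it holds for $i+1$. Neither $g^{(i)}$ nor $g^{(i+1)}$ vanishes within distance $d(y)/2$ of $y$. Moving this distance in the direction in which $|g^{(i)}|$ decreases gives
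$$|g^{(i)}(y)|\ge c\,d(y)\,|g^{(i+1)}(y)|.\tag{5}$$
Thus the logarithmic derivative of $g^{(i)}$ is bounded by $C/d$. Integrating it, and using $d(y')\ge d(y)/2$, proves the claim for $i$.

Finally, (5) with $i=0$ shows that $E\cap I$ lies within distance $C\rho$ of $Z$. □

Let $\mathcal F$ be the set of functions $f$ with $\|f\|_{C^s}\le B$ and $|\{|f|\le w\}|\le B^2w^\tau$ for all $w>0$. It contains the contrast of every trial in $\mathcal P$.

**Lemma 2.** *For $f\in\mathcal F$, at most $CN(h)$ dyadic cubes $Q$ of side $h$ satisfy $\inf_Q|f|\le2C_0h^s$.*

*Proof.* We may assume that $\rho:=9nh\le1$. Let $K$ be a large constant. The cubes with $\sup_Q|f|\le Kh^s$ have total volume at most $Ch^{s\tau}\le Ch^nN(h)$.

Consider any other cube with $\inf_Q|f|\le2C_0h^s$, and put $M=\sup_Q|f|>Kh^s$. If $K$ is large, the polynomial $p$ in (3) has oscillation at least $M/2$ on $Q$. So $\sup_Q|\partial_ip|\ge M/(2nh)$ for some $i$. By Markov's inequality for polynomials, $|\partial_ip|\ge M/(4nh)$ on a subcube of side $ch$. There (3) gives $|\partial_if|\ge M/(8nh)$, and hence $|f|<\rho|\partial_if|$.

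Apply Lemma 1 on the lines parallel to each axis. The total volume of these cubes is at most
$$C\sum_{i=1}^n\big|\{|f|<\rho|\partial_if|\}\big|\le C\rho\int_{\mathcal X}(|f|+\rho^s)^{-1/s}dx\le C\rho\Big(1+\sum_{j\ge0,\ 2^j\rho\le1}(2^j\rho)^{s\tau-1}\Big).$$
The last expression is at most $Ch^nN(h)$ in each of the three cases. □

**Lemma 3.** *There is a set $\mathcal G_h$ of rules with $\log\#\mathcal G_h\le CN(h)$ such that, for every $f\in\mathcal F$, some rule in $\mathcal G_h$ equals $\operatorname{sign}f$ on $\{|f|>C_0h^s\}$.*

*Proof.* Given $f$, grow a tree of dyadic cubes from the root $\mathcal X$. Label each cube $Q$ by $p_Q$, and split it into its $2^n$ children if $h_Q>h$ and $\inf_Q|p_Q|\le C_0h_Q^s$. Use the rule $\operatorname{sign}p_Q$ on each leaf. On a leaf of side greater than $h$, this rule equals $\operatorname{sign}f$. On a leaf of side $h$, it does so wherever $|f|>C_0h^s$.

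Every cube that is split satisfies $\inf_Q|f|\le2C_0h_Q^s$. By Lemma 2, and because $n\ge2$, the number of nodes is at most $1+C\sum_{2^{-j}>h}N(2^{-j})\le CN(h)$.

The label of the root is bounded by $B+C_0$. A child $Q'$ of $Q$ satisfies $|p_{Q'}-p_Q|\le2C_0h_Q^s$ on $Q'$. By (4), there are boundedly many choices for the root label, and for every other label given its parent. The sequence of these choices in breadth-first order determines the tree and the rule. Hence at most $e^{CN(h)}$ rules arise as $f$ ranges over $\mathcal F$. □

### 4.2 Sample error

**Proposition 2.** *Let $\hat{\mathcal D}$ minimize $\sum_tr_tI(a_t\ne\mathcal D(x_t))/\varrho_{a_t}$ over $\mathcal G_h$. Under Assumptions 1–3,*
$$\mathbb E\,\Delta(\hat{\mathcal D})\le Ch^{s(1+\tau)}+C\big(N(h)/T\big)^{\frac{1+\tau}{2+\tau}} .$$

*Proof.* Let $\bar\Delta$ be the excess value computed with $\bar P$, so that $\Delta\le B\bar\Delta$. Put
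$$\xi(\mathcal D)=\frac1T\sum_t\frac{r_t}{\varrho_{a_t}}\big[I(a_t\ne\mathcal D(x_t))-I(a_t\ne\mathcal D^*(x_t))\big].$$
Its mean is $\bar\Delta(\mathcal D)$. The summands are bounded, and their average second moment is at most
$$C\bar P(\mathcal D\ne\mathcal D^*)\le C\inf_{w>0}\big(w^\tau+\bar\Delta(\mathcal D)/w\big)\le C\bar\Delta(\mathcal D)^{\frac\tau{1+\tau}} .$$
For $\bar\Delta(\mathcal D)\le w\le1$, Bernstein's inequality gives
$$\mathbb P\big(|\xi(\mathcal D)-\bar\Delta(\mathcal D)|\ge w/4\big)\le2\exp\big(-cTw^{\frac{2+\tau}{1+\tau}}\big).$$

Lemma 3 provides $\mathcal D_0\in\mathcal G_h$ with $\bar\Delta(\mathcal D_0)\le Ch^{s(1+\tau)}$. Let $2\bar\Delta(\mathcal D_0)\le w\le1$. Apply the inequality to $\mathcal D_0$ at level $w$, and to each $\mathcal D$ with $\bar\Delta(\mathcal D)\ge w$ at level $\bar\Delta(\mathcal D)$. Outside the exceptional events, every such $\mathcal D$ satisfies $\xi(\mathcal D)>3w/4>\xi(\mathcal D_0)$ and is not selected. Therefore
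$$\mathbb P\big(\bar\Delta(\hat{\mathcal D})\ge w\big)\le4\exp\big(CN(h)-cTw^{\frac{2+\tau}{1+\tau}}\big).$$
Integration over $w$ finishes the proof. □

In the next two proofs, $Y_t=a_tr_t/\varrho_{a_t}$. This variable is bounded, and $\mathbb E[Y_t\mid x_t]=f^*(x_t)$.

**Proposition 3.** *Let $0<\nu\le s-1$, $\varepsilon=h^s$ and $\ell=\varepsilon^{1/(1+\nu)}$, with $h$ chosen so that $T\varepsilon^2\ell h^{n-1}\asymp1$. There is a batch outcome weighted procedure with $\mathbb E\,\Delta(\hat{\mathcal D})\le C\varepsilon^2$ on $\mathcal P_\nu$.*

*Proof.* Take a smooth even function $\mathcal K$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. Put $G(z)=\int_{-\infty}^z\mathcal K$. For each dyadic cube $Q\subset[0,1]^{n-1}$ of side $h$, let $\hat p$ minimize
$$L(p)=-\sum_{t:\,x_t'\in Q}Y_t\,G\Big(\frac{x_{t,n}-p(x_t')}{\ell}\Big)$$
over those $p\in\mathcal L_Q$ whose values on $Q$ lie in $[1/8,7/8]$. Up to an additive constant, $L$ is the weighted empirical loss for $\phi(z)=G(-z)$. On $Q\times[0,1]$, use the rule $\operatorname{sign}(x_n-\hat p(x'))$.

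Fix $x'$ and write $(\bar pf^*)(x',\gamma(x')+z)=zH(z)$, where
$$H(z)=\bar p(x',\gamma(x')+z)\int_0^1\partial_nf^*(x',\gamma(x')+\theta z)\,d\theta .$$
Then $H\ge c$ and $\|H\|_{C^\nu}\le C$, because $\nu\le s-1$. We have $\mathbb E[L(p)-L(\gamma)]=T\int_Q\Phi_{x'}(p(x')-\gamma(x'))\,dx'$, where
$$\Phi_{x'}(e)=\int zH(z)\big[G(z/\ell)-G((z-e)/\ell)\big]\,dz .$$
Suppose that $\gamma(x')+e\in[1/8,7/8]$ and $\ell\le1/8$. Expanding $H$ at $e$ and using the vanishing moments gives
$$\Phi_{x'}'(e)=\int(e+\ell v)H(e+\ell v)\mathcal K(v)\,dv=eH(e)+O\big((|e|+\ell)\ell^\nu\big).$$
Since $\ell^{1+\nu}=\varepsilon$ and $\ell\to0$, it follows that
$$ce^2-C\varepsilon^2\le\Phi_{x'}(e)\le C(e^2+\varepsilon^2).\tag{6}$$

The implicit function theorem gives $\|\gamma\|_{C^s}\le C$. So some candidate $p_0$ satisfies $\sup_Q|p_0-\gamma|\le C\varepsilon$. Let $p$ be a candidate with $\sup_Q|p-p_0|=j\varepsilon$, where $j$ exceeds a large constant. By (6) and equivalence of norms, $L(p)-L(p_0)$ has mean at least $cTj^2\varepsilon^2h^{n-1}\ge cj^2/\ell$. Its summands are bounded, and the inequality
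$$\int[G(z/\ell)-G((z-e)/\ell)]^2dz\le\|\mathcal K\|_2^2\,e^2/\ell$$
shows that its variance is at most $Cj^2/\ell^2$. Bernstein's inequality gives $\mathbb P(L(p)\le L(p_0))\le\exp(-cj^2)$.

Summing over $p$ with the help of (4), we obtain $\mathbb E\sup_Q|\hat p-\gamma|^2\le C\varepsilon^2$. Finally, $|f^*|\le B|x_n-\gamma(x')|$ and $P_{\mathcal X}$ has a bounded density. Hence $\Delta(\hat{\mathcal D})\le C\int(\hat p-\gamma)^2dx'$. □

The third estimator uses the covariates of all patients, whatever their rewards.

**Proposition 4.** *Let $h\asymp T^{-1/(2s+n)}$, and let $K$ be a sufficiently large fixed power of two. Suppose that Assumptions 1 and 2 hold, and that $\bar P(S)\ge c|S|$ for all dyadic cubes $S$ of side $h/K$. Then some procedure satisfies $\mathbb E\,\Delta(\hat{\mathcal D})\le Ch^{s(1+\tau)}$.*

*Proof.* Divide each dyadic cube $Q$ of side $h$ into subcubes $S$ of side $h/K$. Write $\operatorname{av}_S$ for the average over the indices $t$ with $x_t\in S$. If some subcube is empty, put $\hat f=0$ on $Q$. Otherwise let $\hat f|_Q$ minimize $\max_S|\operatorname{av}_S(Y_t-p(x_t))|$ over $p\in\Pi$.

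For large $K$, every $p\in\Pi$ oscillates by at most $\frac12\sup_Q|p|$ on each subcube. When no subcube is empty, this gives $\sup_Q|p|\le2\max_S|\operatorname{av}_Sp(x_t)|$. Comparison with the Taylor polynomial then yields
$$\sup_Q|\hat f-f^*|\le Ch^s+4\max_S|\operatorname{av}_S(Y_t-f^*(x_t))| .$$
Except with probability $C\exp(-cTh^n)$, every subcube of $Q$ contains at least $cTh^n$ points. Hoeffding's inequality, conditionally on the covariates, now gives
$$\mathbb P(|\hat f(x)-f^*(x)|\ge w)\le C\exp(-cw^2/h^{2s}),\qquad0<w\le1 .$$
Hence $\mathbb E\,\Delta(\operatorname{sign}\hat f)\le C\int|f^*|\exp(-c|f^*|^2/h^{2s})\,dP_{\mathcal X}$. Splitting the integral at the levels $|f^*|=2^jh^s$ and using Assumption 2 gives the result. □

### 4.3 Least favourable trials

Let $h$ be small and put $\varepsilon=h^s$. Fix a smooth function $0\le\psi\le1$ that is compactly supported in $(-\frac12,\frac12)^n$, even in its last variable, and equal to $1$ on $[-\frac14,\frac14]^n$. Put $K_0=2\|\partial_n\psi\|_\infty\ge8$. We first construct a contrast whose zero set meets about $N(h)$ cubes of side $h$.

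**Lemma 4.** *There exist a function $g$ on $[0,1]$, an integer $J\asymp h^{n-1}N(h)$, disjoint intervals $I_j=(y_j-h/2,y_j+h/2)\subset[0,1]$ and numbers $L_j>0$, $1\le j\le J$, such that*

(a) $\|g\|_{C^s}\le C$ *and* $|\{|g|\le w\}|\le Cw^\tau$ *for all $w>0$;*

(b) $g(y)=\pm L_j(y-y_j)$ *on $I_j$;*

(c) $L_jh\ge K_0\varepsilon$ *and* $L_j\ge J\varepsilon^{1-\tau}$.

*Proof.* *Case $s\tau>1$.* Take $g(y)=y-\frac12$, $J=1$, $y_1=\frac12$ and $L_1=1$.

*Case $s\tau=1$.* Take a smooth function $g$ on $(0,\infty)$ with $g(y/2)=-2^{-s}g(y)$, which equals $y-\frac34$ near $\frac34$ and has no other zero in $[\frac12,1]$. Put $g(0)=0$. The bounds $|g^{(i)}(y)|\le Cy^{s-i}$, $i\le k+1$, give $g\in C^s[0,1]$. Moreover,
$$|\{y\le1:|g(y)|\le w\}|\le C\sum_{j\ge0}2^{-j}\min\{1,2^{js}w\}\le Cw^{1/s}.$$
Use the zeros $y_j=3\cdot2^{-j-1}$ with $1\le j\le J=\lfloor\frac12\log_2(1/h)\rfloor$. The function is linear within distance $c\sqrt h$ of each of them, with absolute slope $L_j\ge h^{(s-1)/2}$. Since $\varepsilon^{1-\tau}=h^{s-1}$, both (b) and (c) hold for small $h$.

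*Case $s\tau<1$.* Take an odd function $g_0\in C^s(\mathbb R)$ supported in $[-\frac12,\frac12]$ and positive on $(0,\frac12)$. We require $g_0(z)=z$ on $[0,\frac14]$ and $g_0(z)=(\frac12-z)^s$ just to the left of $\frac12$. Choose $K\ge2$ with $K^{s-1}\ge K_0$. Put $H=Kh$, $J=\lfloor h^{s\tau-1}\rfloor$, $y_j=(j-\frac12)H$ and
$$g(y)=\sum_{j\le J}H^sg_0\big((y-y_j)/H\big)+(y-JH)_+^s .$$
For small $h$ we have $JH<1$. The Hölder norm of $g$ is bounded, and (b) and (c) hold with $L_j=H^{s-1}$. Finally,
$$|\{|g|\le w\}|\le CJ\min\{h,w^{1/s}\}+\min\{1,w^{1/s}\}\le Cw^\tau,$$
because $\min\{h,w^{1/s}\}\le h^{1-s\tau}w^\tau$. □

Regard $g$ as a function of $x_n$. Divide each slab $[0,1]^{n-1}\times I_j$ into $h^{1-n}$ cubes $Q$ of side $h$, with centres $c_Q$. For a vector of signs $\omega=(\omega_Q)$, put
$$v_\omega(x)=\varepsilon\sum_Q\omega_Q\,\psi\big((x-c_Q)/h\big),\qquad F_\omega=g+v_\omega .$$
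Then $\|F_\omega\|_{C^s}\le C_1$ for a constant $C_1$. Define the thin layers $S_j=\{x\in\mathcal X:|x_n-y_j|\le\varepsilon/(2L_j)\}$ and the weight
$$q=L_j\varepsilon^{\tau-1}/J\ \text{ on }S_j,\qquad q=1\ \text{ elsewhere}.$$
By (c), $q\ge1$ and each layer has half-width at most $h/4$. Also $\int_{S_j}q=\varepsilon^\tau/J$, so $q_1:=\int q\le2$. When $\tau=1$ we have $q\equiv1$.

We now define the function that hides the perturbation. Fix $0<\kappa\le1/4$ and let $2\varepsilon/\kappa\le\ell\le\infty$. Let $0\le\chi\le1$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Put
$$u_\omega=1+\chi(g/\ell)\,v_\omega/g,$$
with $u_\omega=1$ where $|g|\le\ell$. Then $|u_\omega-1|\le\kappa/2$, and
$$\frac{F_\omega}{u_\omega}=g+\big(1-\chi(g/\ell)\big)\frac{v_\omega}{u_\omega}.\tag{7}$$
In particular, $F_\omega/u_\omega$ does not depend on $\omega$ where $|g|\ge2\ell$.

Let $P_\omega$ be the i.i.d. trial with binary rewards whose covariate density and response probabilities are
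$$p_\omega=\frac q{Zu_\omega},\qquad\mu_a=(1-2\kappa)u_\omega+ac_1F_\omega,\qquad c_1=\frac\kappa{2C_1}.\tag{8}$$
Note that $1-3\kappa\le\mu_a\le1-\kappa$. The normalizer $Z=\int q/u_\omega$ does not depend on $\omega$. Indeed, reflecting a cube $Q$ in the hyperplane $x_n=y_j$ preserves $q$ and $v_\omega$ and changes the sign of $g$. This has the same effect on $u_\omega$ as changing the sign of $\omega_Q$.

**Lemma 5.** *We have $p_\omega\asymp q$ and $\int_{\{|F_\omega|\le w\}}q\le Cw^\tau$ for all $w>0$. Hence $P_\omega\in\mathcal P$ if $B$ is large enough.*

*Proof.* The first claim follows from $|u_\omega-1|\le1/8$ and $1\le q_1\le2$.

In slab $j$, (c) gives $|\partial_nF_\omega|\ge L_j/2$. On each vertical segment of the slab, the set $\{|F_\omega|\le w\}$ therefore has length at most $\min\{h,4w/L_j\}$. This is at most twice the length of $\{|g|\le w\}$ on the same segment. Outside the slabs $F_\omega=g$. Thus (a) gives $|\{|F_\omega|\le w\}|\le Cw^\tau$. The layers add a $q$-mass of at most $\varepsilon^{\tau-1}\min\{\varepsilon,4w\}\le(4w)^\tau$.

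The contrast of $P_\omega$ is $2c_1F_\omega$, so Assumptions 1–3 follow. □

**Proposition 5.** *The inequality*
$$\max_\omega\ \mathbb E_\omega\int|F_\omega|\,I(\hat{\mathcal D}\ne\operatorname{sign}F_\omega)\,q\,dx\ge c\,\varepsilon^{1+\tau}\tag{9}$$
*holds in each of the following cases:*

(i) *$T\varepsilon^{1+\tau}\ell\le CN(h)$ and the procedure is outcome weighted;*

(ii) *$\ell=\infty$, $T\varepsilon^2h^n\le C$ and the procedure is arbitrary.*

*Proof.* Let $\tilde P_\omega$ be the auxiliary trial with covariate density $q/q_1$, binary rewards and response probabilities
$$b_\omega(x,a)=\frac{q_1}Z\Big(1-2\kappa+ac_1\frac{F_\omega(x)}{u_\omega(x)}\Big).$$
Since $|q_1/Z-1|\le\kappa/2$ and $c_1|F_\omega/u_\omega|\le\kappa$, we have $1/8\le b_\omega\le1-\kappa/2$. By construction,
$$p_\omega\mu_a=(q/q_1)\,b_\omega(\cdot,a).$$
Therefore $R\delta_{(X,A)}$ has the same law under $P_\omega$ and $\tilde P_\omega$. In case (ii) the two trials are equal. In both cases we may compute the law of $\hat{\mathcal D}$ under $\tilde P_\omega$.

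Let $\omega,\omega'$ differ only at a cube $Q$ in slab $j$. By (7), $b_\omega-b_{\omega'}$ vanishes outside $Q\cap\{|g|<2\ell\}$, and its absolute value is at most $C\varepsilon$. Hence
$$\mathrm{KL}(\tilde P_\omega^{\otimes T},\tilde P_{\omega'}^{\otimes T})\le CT\varepsilon^2\int_{Q\cap\{|g|<2\ell\}}q\le CT\varepsilon^2h^{n-1}\Big(\frac{\varepsilon^\tau}J+\min\Big\{h,\frac{4\ell}{L_j}\Big\}\Big).\tag{10}$$
In case (i), (c) and $\ell\ge\varepsilon$ bound this by $CT\varepsilon^{1+\tau}\ell h^{n-1}/J\le C$. In case (ii), the inequality $\varepsilon^\tau\le CJh$ bounds it by $CT\varepsilon^2h^n\le C$.

The two error probabilities of any test between two laws sum to at least $\frac12\exp(-\mathrm{KL})$ [13, Lemma 2.6]. Thus, for every $x$ and $Q$, the average over $\omega$ of $\mathbb P_\omega(\hat{\mathcal D}(x)\ne\omega_Q)$ is at least $c$.

Let $E_Q$ be the set of $x\in Q\cap S_j$ whose first $n-1$ coordinates are within $h/4$ of those of $c_Q$. On $E_Q$ we have $v_\omega=\omega_Q\varepsilon$ and $|g|\le\varepsilon/2$, so $\omega_QF_\omega\ge\varepsilon/2$. Moreover, $\sum_Q\int_{E_Q}q=2^{1-n}\varepsilon^\tau$. Integrating over these sets and averaging over $\omega$ proves (9). □

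**Remark 3 (residual weights).** Keep $p_\omega$, but let $R=\frac12\pm\frac12$ with probabilities $\mu_{\pm a}(x)/2$ taken from (8), and $R=\frac12$ otherwise. The main effect is now exactly $\frac12$ and the contrast is $c_1F_\omega$. Discard the patients with zero residual $R-\frac12$. What remains has the same law as in an auxiliary trial with density $q/q_1$ and probabilities $b_\omega(x,\pm a)/2$, for which (10) still holds. So the lower bound of Theorem 1 also applies to residual weighted learning [21] with the true main effect.

**Remark 4 (non-identical sampling).** For $\tau=1$, the integral in (9) is with respect to Lebesgue measure. The lower bound of Theorem 1 therefore persists if $P_{\mathcal X}$ is uniform and known, and only the sampling density is $p_\omega$. Since $|u_\omega-1|\le\varepsilon/\max\{|x_n-\frac12|,\varepsilon\}$, the two marginals differ by $O(\varepsilon\log(1/\varepsilon))$ in total variation. With the choice (11) below, this is $O(T^{-b})$ for every $b<s/(3s+n-1)$. Thus the polynomially decaying drift allowed in [7,19] is enough to cause the loss.

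### 4.4 Removing zero rewards

Fix an integer $K\ge1$. Let $d_K,\dots,d_{2K}$ be the Lagrange weights for which $\sum_jd_jp(j)=p(0)$ for all univariate polynomials $p$ of degree at most $K$. Choose $\kappa\le1/4$ with $3\kappa\max_j|d_j|\le1/(8(K+1))$. Let $U$ be the uniform law on $\{K,\dots,2K\}$. For $0\le\alpha\le3\kappa$, put
$$W_\alpha=\alpha\delta_0+(1-\alpha)U,\qquad W'_\alpha=\alpha\sum_{j=K}^{2K}d_j\delta_j+(1-\alpha)U .$$
These are probability measures with the same first $K$ moments. Both give mass at least $1/(8(K+1))$ to each of $K,\dots,2K$.

**Lemma 6.** *Let $T$ i.i.d. patients fall into finitely many cells, with expected numbers $\Lambda_l\ge T^\beta$ for some $\beta>0$. In one experiment, the patients in cell $l$ receive independent rewards with law $W_{\alpha_l}$. In a second, the law is $W'_{\alpha_l}$. If $K\ge5/\beta$, the two laws of the vector of total rewards per cell differ by at most $C/T$ in total variation.*

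*Proof.* First let the number $\mathsf N$ of patients be Poisson with mean $T$, so that the cells are independent. Consider a cell with count $\mathsf N_l$, total reward $\Sigma_l$, mean count $\Lambda=\Lambda_l$ and parameter $\alpha=\alpha_l$. For real $\theta$, define a complex measure on the integers by
$$M_{l,\theta}(z)=\mathbb E\big[e^{\mathrm i\theta\mathsf N_l}I(\Sigma_l=z)\big].$$
Define $M'_{l,\theta}$ in the same way for the second experiment. Both have $\ell^1$ norm at most $1$. The Fourier transform of $M_{l,\theta}$ is
$$\exp\Big(\Lambda\sum_jW_\alpha(j)\big(e^{\mathrm i(\theta+j\xi)}-1\big)\Big),\qquad|\xi|\le\pi,$$
and the same formula with $W'_\alpha$ gives that of $M'_{l,\theta}$.

The terms $j=K,K+1$ show that both exponents have real part at most $-c\Lambda\xi^2$, uniformly in $\theta$. Here we use
$$(1-\cos y)+(1-\cos(y+\xi))\ge2-2\cos(\xi/2).$$
The difference of the exponents has modulus $\Lambda\alpha|\sum_jd_je^{\mathrm ij\xi}-1|\le C\Lambda|\xi|^{K+1}$. Fourier inversion gives
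$$\sup_z|M_{l,\theta}(z)-M'_{l,\theta}(z)|\le C\Lambda\int|\xi|^{K+1}e^{-c\Lambda\xi^2}d\xi\le C\Lambda^{-K/2}.$$
On $\{z>4K\Lambda\}$, both measures have norm at most $\mathbb P(\mathsf N_l>2\Lambda)\le e^{-\Lambda/3}$. Hence $\|M_{l,\theta}-M'_{l,\theta}\|_1\le C\Lambda^{1-K/2}$. Since $\sum_l\Lambda_l=T$, the products over all cells differ by at most $CT^{1-\beta K/2}$ in norm.

The law of the totals given $\mathsf N=T$ is
$$\frac1{2\pi\,\mathbb P(\mathsf N=T)}\int_{-\pi}^\pi e^{-\mathrm iT\theta}\bigotimes_lM_{l,\theta}\,d\theta ,$$
and likewise in the second experiment. As $\mathbb P(\mathsf N=T)\ge cT^{-1/2}$, the two laws differ by at most $CT^{3/2-\beta K/2}\le C/T$. □

### 4.5 Convergence rates

*Proof of Theorem 1.* Choose $h$ so that
$$Th^{s(2+\tau)}\asymp N(h).\tag{11}$$
This means $h^{2s+n}\asymp1/T$ if $s\tau<1$, $h^{2s+n}\asymp(\log T)/T$ if $s\tau=1$, and $h^{2s+n+s\tau-1}\asymp1/T$ if $s\tau>1$. In each case $h^{s(1+\tau)}\asymp\Psi_T$, so Proposition 2 gives the upper bound.

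For the lower bound, take the same $h$, with $\kappa=1/4$ and $\ell=8\varepsilon$. Then (11) implies the condition in Proposition 5(i). By Lemma 5, the trials belong to $\mathcal P$, and their excess value is at least a constant times the integral in (9). □

*Proof of Proposition 1.* Take $h\asymp T^{-1/(2s+n)}$. Proposition 4 gives the upper bound. Proposition 5(ii) and Lemma 5 give the lower bound. □

*Proof of Corollary 2.* Algorithm (2) is outcome weighted. Its expected excess value is therefore at least $c\Psi_T$ under one of the trials $P_\omega$ used for Theorem 1. In that trial, replace $r_t$ by $\iota+(1-\iota)r_t$, where $0\le\iota\le1/2$, and denote the iterates by $f_t^\iota$. The contrast is multiplied by $1-\iota$, so the trial remains in $\mathcal P$ for large $B$.

The function $\phi'_-$ has countably many discontinuities, and none at $0$. Each $f_t^0$ is real analytic on $\mathbb R^n$ and vanishes at infinity, so its level sets at nonzero levels have measure zero. The point $x_t$ has a density and is independent of $f_t^0$. Hence $\phi'_-$ is almost surely continuous at $a_tf_t^0(x_t)$. By induction on $t$, $f^\iota_{T+1}\to f^0_{T+1}$ uniformly as $\iota\to0$, almost surely.

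With probability at least $1-(3/4)^T$, some $r_t$ equals $1$. The first such patient has a nonzero coefficient in $f^0_{T+1}$, because $\phi'(0)\ne0$ and $\eta_t\lambda_t<1$. Gaussians with distinct centres are linearly independent. On this event, therefore, $f^0_{T+1}\ne0$ almost everywhere, and the signs converge almost everywhere. By dominated convergence, the lower limit of the expected excess value as $\iota\to0$ is at least $c\Psi_T-(3/4)^T$. Any sufficiently small $\iota>0$ gives the claim. □

*Proof of Theorem 2.* The choice of $h$ in Proposition 3 is $h^{2s+n-1+s/(1+\nu)}\asymp1/T$. Thus $\varepsilon^2=h^{2s}$ is the stated rate, and the upper bound follows.

For the lower bound, use the same $h$ in Section 4.3, with $\tau=1$, $\kappa=1/4$ and $\ell=8\varepsilon^{1/(1+\nu)}$. Then $g=x_n-\frac12$, $q\equiv1$, and Proposition 5(i) applies. It remains to check Assumption 4. We have $\partial_nF_\omega\ge1/2$, and the zero set of $F_\omega$ is a graph within distance $\varepsilon$ of $x_n=\frac12$.

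Since $\nu\le s-1$, we have $\ell\le8h$. Derivatives of order $j$ of $v_\omega$ are therefore $O(\varepsilon\ell^{-j})$, and those of $\chi(g/\ell)/g$ are $O(\ell^{-1-j})$. So derivatives of order $j$ of $u_\omega-1$ are $O(\varepsilon\ell^{-1-j})=O(\ell^{\nu-j})$. Interpolating between the orders $\lceil\nu\rceil-1$ and $\lceil\nu\rceil$ gives $\|u_\omega\|_{C^\nu}\le C$. The same bound follows for the density $1/(Zu_\omega)$ and the main effect $(1-2\kappa)u_\omega$. □

*Proof of Theorem 3.* Since $\delta=o(T^{-1/(2s+n)})$, every subcube $S$ in Proposition 4 satisfies $\bar P(S)\ge|S|/2$. This gives the upper bound.

For the lower bound, put $\beta=(1-n\vartheta)/2$, fix $K\ge5/\beta$, and choose $\kappa$ as in Section 4.4. Use Section 4.3 with $\tau=1$, $\ell=2\varepsilon/\kappa$ and $h$ as in (11). Keep the target population uniform, but sample the covariates from $\Gamma$ with probabilities proportional to $1/u_\omega$. These probabilities lie in $[\delta^n/2,2\delta^n]$. Assumption 2 holds by Lemma 5.

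The grid is symmetric about $x_n=\frac12$, so the normalizer is again independent of $\omega$. The auxiliary trial now has covariates uniform on $\Gamma$. We have $\delta\le h$, and the values of $|g|$ on $\Gamma$ are $\delta/2,3\delta/2,\dots$. Hence $Q\cap\{|g|<2\ell\}$ contains a fraction at most $8\ell h^{n-1}$ of the grid. The divergence in (10) is thus still bounded, and (9) holds.

Next multiply each binary reward by an independent variable with law $U$, and divide it by $2K$. An outcome weighted procedure could perform this step itself, so (9) persists. The contrast is multiplied by $3/4$. Given $(X,A)=(x,a)$, the variable $2KR$ now has law $W_\alpha$ with $\alpha=1-\mu_a(x)\le3\kappa$.

Finally, replace $W_\alpha$ by $W'_\alpha$. The conditional means do not change, and the rewards now lie in $[1/2,1]$. A batch outcome weighted procedure sees only the total rewards in the cells $(x,a)\in\Gamma\times\{\pm1\}$. Each cell has expected count at least $cT^{1-n\vartheta}\ge T^\beta$. By Lemma 6 and the bound $\Delta\le1$, the expected excess value changes by at most $C/T$. This is negligible compared with $\varepsilon^2\asymp T^{-2s/(3s+n-1)}$. □

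## §5 Discussion

The reduction of treatment selection to outcome weighted classification preserves the minimax rate exactly when $s\tau<1$. Beyond this threshold, no choice of loss, kernel, network or step size can restore it. The missing information is the location of the patients who received no weight. Proposition 4 recovers the optimal rate by using it. Other methods that use the unweighted covariates, for instance to estimate a density or a main effect, also fall outside Definition 1.

Several questions remain. The least favourable densities are uniformly bounded when $s\tau<1$ or $\tau=1$, but not when $1/s\le\tau<1$. In that range we have not determined the exact rate under an additional upper bound on the density. For continuous covariates and rewards bounded away from zero, the weighted data determine the whole sample, so any gap there has to be proved for specific algorithms. Finally, our optimal outcome weighted procedures use nonconvex losses and known values of $s$, $\tau$ and $\nu$. We have not determined whether a convex method such as (2) attains $\Psi_T$ when the main effect is arbitrary.
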